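# WHEN BUT NOT WHICH: LIMITS OF THE LOSS CURVE AS A RECOVERY CLOCK IN TENSOR PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-spiked tensor PCA, thresholding the column terms of the online SGD loss is known to report which column recovers a spike, and when. We ask how much of this survives if only their sum, the ordinary loss curve, is recorded. We take Gaussian noise, fixed order $p\ge3$ and rank $r\ge2$, generic weights, separated positive initial overlaps, and a step size $\delta/N$ in an explicit polynomial range. The curve still locates the first recovery, but naming the recovered column takes longer. For $\delta\gg N^{-(p-1)/2}$, the column can be named consistently if and only if the permitted delay is much larger than $\delta^{-2}$. At delay $s\delta^{-2}$, we place the minimax error between two Gaussian tails with the same explicit exponent. For rank two and $\delta=O(N^{-(p-1)/2})$, no polynomial delay suffices, even though the curve then displays both recoveries. In either regime, the loss together with one spectral moment of a single Hessian names the first column at once.

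## 1 Introduction

A drop in a training curve announces that something has been learned. Whether the curve also says what has been learned is a separate question. We answer it for the first drop in a model where the learning order is known exactly.

**Clocks for sequential recovery.** Online SGD receives fresh tensors $Y^t$ and minimizes a loss over orthonormal frames $X=(x_1,\dots,x_r)$:

$$Y^t=\sqrt N\sum_{i=1}^r\lambda_iv_i^{\otimes p}+W^t,\qquad \mathcal L(X;Y)=-\sum_{j=1}^r\lambda_j\langle Y,x_j^{\otimes p}\rangle. \tag{1}$$

The overlaps $m_{ij}=\langle v_i,x_j\rangle$ become macroscopic one at a time, in a greedy order (Ben Arous et al., 2026). Anonymous (2027) asked whether the loss curve reveals which component is learned and when. That work gives a positive answer for the $r$ column statistics $U_{j,t}=N^{-1/2}\langle Y^t,x_{j,t-1}^{\otimes p}\rangle$. With step size $\delta/N$ and $h=\delta/\sqrt N$, its reports name the correct columns within $O(h^{-1}\log N)$ steps of recovery.

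**Is the loss curve itself enough?** Up to scaling, the curve is the single sequence

$$Z_t=-N^{-1/2}\mathcal L(X_{t-1};Y^t)=\sum_j\lambda_jU_{j,t}. \tag{2}$$

With distinct weights, one might expect the height of a drop to identify the column. However, column $j$ learning spike $i$ and column $i$ learning spike $j$ both produce the height $\lambda_i\lambda_j$. The noise floor of SGD separates the two events. In the first case, $Z_t$ settles at

$$z_{ij}=\lambda_i\lambda_j-\tfrac p4h\lambda_j^2, \tag{3}$$

and measuring the second term takes about $\delta^{-2}$ samples. We prove that, in the range of Theorem 3.1, **no function of the loss curve names the column consistently on a shorter time scale.** For $p\ge4$ and the largest step sizes of Anonymous (2027), the column clock has resolution $N^{(p-2)/2+o(1)}$, while the loss curve needs $N^{p-3+o(1)}$ steps.

**Why symmetry is not a proof.** The population loss is invariant under transposing the overlap matrix, but neither the drift nor the noise of SGD is. Moreover, the curve resolves the leading overlap to accuracy $\sqrt{h/N}\ll N^{-p/4}$. This is fine enough to detect the effect of the microscopic overlaps in its row. Two runs with different noise levels must therefore be matched far below their natural fluctuations. We do this by proving a local limit theorem for the exact step at which the plateau ends, jointly with all overlaps just before that step.

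### 1.1 Our Contributions

Under the assumptions of Section 2, we prove the following.

- **The identification delay.** For $\delta\gg N^{-(p-1)/2}$, the first column has identification scale $\delta^{-2}$, with a sharp error exponent. At the resolution of the column clock, the minimax error is at least $\frac12-O(r^{-1/2})$ (Theorem 3.1).
- **An order that cannot be recovered.** For $r=2$ and $\delta=O(N^{-(p-1)/2})$, the error stays bounded away from zero over every polynomial horizon. This step-size threshold is sharp (Theorem 3.2).
- **A spectral remedy.** The third spectral moment of the transverse Hessian resolves the ambiguity without using column labels (Proposition 3.3).

**Related work.** The closest results are the recovery theorem of Ben Arous et al. (2026) and the clocks of Anonymous (2027). Neither gives a lower bound for monitors, and we know of no earlier lower bound for this identification problem. Barak et al. (2022) and Kumar (2026) study progress made while the loss is flat, whereas our ambiguity persists after a visible drop. Khoury (2026) bounds the time needed to estimate a single spike from a full Langevin trajectory. The noise floor of constant-step SGD is well known (Mandt et al., 2017; Yaida, 2019). Our path estimates use the drift and martingale decomposition of Ben Arous et al. (2021), and our testing step is Le Cam's method (Tsybakov, 2009).

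## 2 Setting

### 2.1 Model and online dynamics

Fix $p\ge3$, $r\ge2$ and $\lambda_1>\dots>\lambda_r>0$. The weights are *generic*, meaning that the products $\lambda_i\lambda_j$ with $i\le j$ are distinct. Write $|\lambda|^2=\sum_j\lambda_j^2$. The frame $V=(v_1,\dots,v_r)$ is orthonormal and unknown. The $W^t$ are independent symmetrizations of tensors with i.i.d. standard Gaussian entries. With $\Pi_XA=A-X\operatorname{Sym}(X^\top A)$, the update is

$$X_t=(X_{t-1}+\Xi_t)(I+\Xi_t^\top\Xi_t)^{-1/2},\qquad \Xi_t=-\tfrac\delta N\,\Pi_{X_{t-1}}\nabla\mathcal L(X_{t-1};Y^t).$$

Put $M_t=V^\top X_t$. Throughout, $\delta=\delta_N$ satisfies, for some fixed $\alpha>0$,

$$N^{-p/2+\alpha}\le\delta\ll N^{-\max\{p-3,1\}/2}/\log N. \tag{4}$$

For $p\ge4$, the upper restriction is that of Anonymous (2027). For $p=3$ it is stronger, and says exactly that $\delta^{-2}\gg h^{-1}\log N$.

### 2.2 The first stage

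Let $G_{ij}=\lambda_i\lambda_jm_{ij}^{p-2}$. For a sufficiently large fixed $\Gamma$, let $\mathcal C_N$ consist of the overlap matrices with

$$\Gamma^{-1}\le\sqrt N\,m_{ij}\le\Gamma,\qquad |G_{ij}/G_{kl}-1|\ge\Gamma^{-1}\quad\text{for }(i,j)\ne(k,l).$$

The *leading pair* $(i_*,j_*)$ maximizes $G_{ij}$ at time zero. Let $\sigma$ be the first time at which $m_{i_*j_*}\ge1/2$.

### 2.3 Loss monitors

A *loss monitor* is a possibly randomized stopping time $\widehat\tau$ of $(Z_t)$, together with a column $\widehat j$ chosen at that time. It knows all model parameters. The minimax error at delay $D$ is

$$\mathcal R_N(D)=\inf_{(\widehat\tau,\widehat j)}\ \sup_{M_0\in\mathcal C_N}\ \mathbb P\big(\widehat j\ne j_*\ \text{ or }\ \widehat\tau>\sigma+D\big).$$

The choice of $\sigma$ as reference time is inessential. With high probability, the leader crosses any fixed level in $(0,1)$ within $O(1/h)$ steps of $\sigma$. The certified time of Anonymous (2027, Proposition B.25) follows such a crossing within $O(h^{-1}\log N)=o(\delta^{-2})$ steps.

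## 3 Main Results

### 3.1 A noise-floor monitor

**Algorithm 1.** Given $D\gg h^{-1}\log N$, put $H'=\lceil(Dh^{-1}\log N)^{1/2}\rceil$.

1. Let $\widehat\sigma$ be the first time at which $Z_t\ge2^{-p-1}\lambda_r^2$.
2. Average $Z_t$ over $\widehat\sigma+H'<t\le\widehat\sigma+D-H'$.
3. Report the pair $(i,j)$ whose level $z_{ij}$ in (3) is nearest to this average.

### 3.2 Theoretical guarantees

Let $\Psi$ be the standard Gaussian upper tail, and put

$$\kappa=\frac{p}{4|\lambda|}\min_{i\ne j}|\lambda_i^2-\lambda_j^2|.$$

**Theorem 3.1 (Identification delay).** *Assume (4) and $\delta N^{(p-1)/2}\to\infty$. There is a constant $C_*$, depending only on $p,\lambda_1,\lambda_r$, such that for every fixed $s>0$ and $D=\lfloor s\delta^{-2}\rfloor$,*

$$\Psi\Big(\tfrac12\sqrt{\kappa^2s+C_*/r}\Big)\le\liminf_{N\to\infty}\mathcal R_N(D)\le\limsup_{N\to\infty}\mathcal R_N(D)\le\Psi\Big(\tfrac12\sqrt{\kappa^2s}\Big).$$

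*Algorithm 1 attains the upper bound. In particular, $\mathcal R_N(D_N)\to0$ if and only if $\delta^2D_N\to\infty$. At delay $O(\delta^{-2})$, the average error under Haar initialization conditioned on $\mathcal C_N$ is also bounded away from zero.*

Letting $s\downarrow0$ shows that the error at any delay $o(\delta^{-2})$ is asymptotically at least $\frac12-O(r^{-1/2})$, for weights with fixed $\lambda_1$ and $\lambda_r$.

**Theorem 3.2 (An unidentifiable order).** *Assume (4), $r=2$ and $\delta=O(N^{-(p-1)/2})$. There is $c>0$ such that $\liminf_N\mathcal R_N(N^B)\ge c$ for every fixed $B$.*

Thus, for $r=2$ and within (4), a polynomially long loss curve determines the column order consistently if and only if $\delta N^{(p-1)/2}\to\infty$.

Let $\mathscr K_t$ be the Riemannian Hessian of $N^{-1/2}\mathcal L(\cdot\,;Y^t)$ at $X_{t-1}$, compressed to $\{A:X_{t-1}^\top A=0\}$.

**Proposition 3.3 (Timing and a spectral label).** *Assume (4). Uniformly over $\mathcal C_N$, we have $\sigma-O(1/h)\le\widehat\sigma\le\sigma+1$ with probability tending to one. At $t=\widehat\sigma+1$,*

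$$\frac{N^{-1}\operatorname{tr}\mathscr K_t^3-p^3Z_t^3}{3p^2(p-1)Z_t}=\lambda_{j_*}^2+o_{\mathbb P}(1).$$

## 4 Conclusion

In the range (4), the clock theorem of Anonymous (2027) cannot be strengthened to use the scalar loss alone. That loss dates the first recovery promptly, but labels it only after the noise floor becomes measurable. In rank two, the second recovery can arrive before then and erase the distinction. The obstruction uses the fact that the column weights in (1) equal the planted weights. We do not treat later stages at rank three or more, or step sizes outside (4).

## A The Overlap Chain and the First Plateau

Constants $c,C$ may depend on all fixed parameters. Constants $C_*$ depend only on $p,\lambda_1,\lambda_r$. Estimates are uniform over $\mathcal C_N$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $N$. All time horizons are polynomial. Put

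$$d=p-2,\quad S=N^{d/2}/h,\quad \epsilon=h^2S=\delta N^{(p-3)/2},\quad \eta=\sqrt{h/N}=\sqrt\epsilon\,N^{-p/4},$$

$$\omega=\sqrt\epsilon+\epsilon\log N+N^{-1/2},\qquad \mathfrak e=h+N^{-p/2}.$$

Here $S$ is the plateau scale and $\eta$ is the resolution of the loss curve. Condition (4) gives $\epsilon\ge N^{-3/2+\alpha}$, $\omega\to0$, $Nh\log N\to0$ and $h\ll\eta\ll1/N$. It also gives

$$\mathfrak e^2\log N\ll\eta^2,\qquad \mathfrak e\,\ell^{-d}\ll\eta\,\ell^{-p/2}\ll1\quad\text{uniformly for }cN^{-1/2}\le\ell\le1. \tag{5}$$

The last two comparisons involve powers of $\ell$, so it suffices to check them at the endpoints.

### A.1 Exact reduction

Write $\Phi(M)=\sum_{i,j}\lambda_i\lambda_jm_{ij}^p$, $J(M)=(\lambda_i\lambda_jm_{ij}^{p-1})_{ij}$, $\Lambda=\operatorname{diag}(\lambda_j)$ and $\gamma=h\sqrt{p/N}$.

**Lemma A.1.** *There are i.i.d. standard Gaussians $\xi_t$, independent of the whole trajectory, such that*

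$$Z_t=\Phi(M_{t-1})+|\lambda|N^{-1/2}\xi_t. \tag{6}$$

*Moreover, $M_t=\psi_t(M_{t-1})$, where the $\psi_t$ are independent copies of the random map*

$$\psi(M)=(M+M\Omega+P\mathsf B)\big(I+\Omega^\top\Omega+\mathsf B^\top\mathsf B+\gamma^2\Lambda\mathsf W\Lambda\big)^{-1/2}, \tag{7}$$

$$P=(I-MM^\top)^{1/2},\quad \mathsf B=hpPJ+\gamma\zeta\Lambda,\quad \Omega=\operatorname{Skew}(hpM^\top J+\gamma\zeta'\Lambda).$$

*Here $\zeta,\zeta'$ are standard Gaussian $r\times r$ matrices, $\mathsf W$ is Wishart with $N-2r$ degrees of freedom, and the three are independent.*

*Proof.* Given the past, the vectors $W^t(\cdot,x_j^{\otimes(p-1)})$ are Gaussian with covariances $x_jx_j^\top+p^{-1}(I-x_jx_j^\top)$. They are independent, because each cross covariance contains the factor $\langle x_j,x_l\rangle^{p-2}=0$. Their radial components give the noise in (6), and $\Pi_X$ annihilates these components. Replacing them in the update by independent Gaussians gives

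$$\Xi_t=\Pi_X(hpVJ+\gamma\mathsf G_t\Lambda), \tag{8}$$

where the standard Gaussian $N\times r$ matrices $\mathsf G_t$ are independent of $(\xi_t)$. Write $(I-XX^\top)V=EP$, with $E$ an orthonormal frame orthogonal to $X$. Decomposing (8) along $X$, $E$ and their orthogonal complement gives (7). □

Since $\|\Xi_t\|\le Ch$ w.o.p., we obtain

$$M_{t+1}=M_t+h\,\mathsf b(M_t)+\mathsf n_{t+1}+\mathsf r_{t+1},\qquad \mathsf b=p\,[J-M\operatorname{Sym}(M^\top J)]. \tag{9}$$

Let $\rho_k$ be row $k$ of $M_t$. Then $|\mathsf r_{kl}|\le Ch^2(|\rho_k|+N^{-1/2})$ w.o.p. The noise $\mathsf n=\gamma V^\top\Pi_X(\mathsf G\Lambda)$ is conditionally centered Gaussian, with

$$\operatorname{Var}\mathsf n_{kl}=ph\eta^2\Big[\lambda_l^2(1-|\rho_k|^2)+\tfrac14\sum_{l'\ne l}(\lambda_l^2+\lambda_{l'}^2)m_{kl'}^2\Big]\le p\lambda_1^2h\eta^2(1-m_{kl}^2). \tag{10}$$

### A.2 Remaining-time coordinates

Relabel rows and columns separately so that the leader is $q=m_{11}$. Let $L_{kl}$ be the product of the row and column weights at position $(k,l)$. Put $L=L_{11}$, and let $\mu=\lambda_{j_*}$ be the weight of the leading column. Write $a$ for the rest of the first row and $b$ for the rest of the first column. We call these the *cross* entries. Put

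$$f(q)=pLq^{p-1}(1-q^2),\qquad \Theta(q)=\int_q^{1/2}\frac{dy}{f(y)}.$$

Let $Q$ solve $Q'=f(Q)$ with $Q(0)=1/2$, so that $Q(-y)\asymp(1+y)^{-1/d}$ for $y\ge0$.

In coordinates, the drift is

$$\mathsf b_{kl}=pL_{kl}m_{kl}^{p-1}-\frac p2\sum_{k',l'}m_{kl'}\big(L_{k'l}\,m_{k'l'}m_{k'l}^{p-1}+L_{k'l'}\,m_{k'l'}^{p-1}m_{k'l}\big). \tag{11}$$

For nonleading entries, set $\beta_{kl}=1/2$ in the first row, $1$ in the first column, and $0$ elsewhere. Split $\mathsf b=\mathsf b^0+\mathsf b^1+\mathsf b^2$, where

$$\mathsf b^0_{11}=f(q),\quad \mathsf b^0_{kl}=-\beta_{kl}\,pLq^pm_{kl},\qquad \mathsf b^1_{11}=0,\quad \mathsf b^1_{kl}=pL_{kl}m_{kl}^{p-1}.$$

Distinguishing whether $k'$ and $l'$ equal $1$ in (11) gives three facts.

- **(D1)** Each monomial of $\mathsf b^2$ has degree $p+1$ and at least two nonleading factors.
- **(D2)** Each monomial of $\mathsf b_{11}-f(q)$ has at least two cross factors. Each monomial of a cross component has at least one. In the other components, each monomial containing $q$ has at least two.
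- **(D3)** If $q\ge cN^{-1/2}$ and all other entries are $O(N^{-1/2})$, the drift of the first row $\rho=(q,a)$ is $F(\rho)+\big(O(qN^{-p/2}),\,O(N^{-(p-1)/2})\big)$, where

$$F(q,a)=pLq^{p-1}\big(1-q^2-\tfrac12|a|^2,\ -\tfrac12qa\big).$$

The quantities $\widetilde m_{kl}=m_{kl}(1-q^2)^{-\beta_{kl}/2}$ are conserved by $\mathsf b^0$. On positive matrices with $q<1$, define coordinates

$$R_{11}=\Theta(q)/h,\qquad R_{kl}=\big(pdL_{kl}h\,\widetilde m_{kl}^{\,d}\big)^{-1}.$$

**Lemma A.2 (Plateau).** *With probability tending to one, $\sigma\le CS$ and, uniformly for $t\le\sigma$, all nonleading entries are of order $N^{-1/2}$ and*

$$q_t=(1+o(1))\,Q(h(t-\sigma)).$$

*Moreover, $\max_{t\le\sigma}\max_{k,l}|R_{kl}(M_t)+t-R_{kl}(M_0)|=O_{\mathbb P}(\omega S)$.*

*Proof.* By separation, there is $c_0>0$ such that $R_{kl}(M_0)\ge R_{11}(M_0)+2c_0S$ for all nonleaders. Consider the solutions of $y'=pL_{kl}y^{p-1}/S$ started at $\sqrt N\widetilde m_{kl,0}$. Until time $R_{11}(M_0)+c_0S$, they stay well inside a fixed compact interval of $(0,\infty)$. Stop the chain at this time, at $\sigma$, when $q<q_0/2$, or when some $y_{kl}=\sqrt N\widetilde m_{kl}$ leaves that interval.

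Subtract the accumulated noise from $q$ to obtain $\widehat q$. Doob's inequality gives $\max|q-\widehat q|=O_{\mathbb P}(\sqrt{\epsilon/N})$. By (D1) and $hq^{-d}\le C\epsilon$,

$$\widehat q_{t+1}-\widehat q_t=hf(q_t)\big(1+O(N^{-1}+\epsilon)\big).$$

Hence $\widehat q$ increases, and $\Theta(\widehat q)$ decreases by $h(1+O_{\mathbb P}(\omega))$ per step, uniformly in time. This excludes the lower exit and the time cap. Comparison with integrals gives

$$h\sum_tq_t^{p-1}\le C,\qquad \sqrt N h^2\sum_tq_t\le C\epsilon\log N,\qquad \frac1S\sum_tq_t^2\le CN^{-1/2}. \tag{12}$$

The last bound uses $q^2/S\le Chq^{p-1}N^{-1/2}$.

For a nonleader, Taylor expansion of (9) gives, w.o.p.,

$$y_{t+1}-y_t=pL_{kl}y_t^{p-1}/S+O\big(q_t^2/S+hq_t^{p-1}N^{-1/2}+\sqrt Nh^2q_t\big)$$

plus a martingale increment of variance $O(h^2)$. By (12) and Gronwall's inequality, $y$ stays within $O_{\mathbb P}(\omega)$ of its differential equation. This excludes the remaining exit, so the stop is $\sigma$. Converting these estimates to the coordinates $R$ proves the claims. □

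### A.3 A local limit theorem for the end of the plateau

Fix $i\ne j$. We construct priors $\pi^+$ and $\pi^-$ with leading pairs $(i,j)$ and $(j,i)$. After their respective relabelings, they share the weight $L=\lambda_i\lambda_j$.

Choose constants $K_{kl}>0$, common to both priors, so that the ratios $K_{kl}/L_{kl}$ are distinct under each. Under either prior, let $R(M_0)$ be uniform on

$$\mathcal B=\big\{|R_{11}-S|\le wS,\quad |L_{kl}(R_{kl}-R_{11})-K_{kl}S|\le wS\ \text{ for }(k,l)\ne(1,1)\big\}.$$

Here $\omega\ll w\le w_0$, with $w_0$ a small constant. Both priors are supported on $\mathcal C_N$ when $\Gamma$ is large.

**Proposition A.3 (Exact matching).** *The two runs can be coupled so that, with probability tending to one, they have the same time $\sigma$ and the same relabeled matrix $M_{\sigma-1}$.*

*Proof.* **Injectivity.** W.o.p., every step has $\|\zeta\|,\|\zeta'\|\le\log N$ and $\|\mathsf W\|\le2N$. On the convex set $\{\|M\|_{\rm op}<3/4\}$, formula (7) then gives

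$$\psi=\mathrm{id}+h\mathsf b+\mathsf n+O_{C^1}(h^2),\qquad \mathsf n(M)=\gamma\big(M\operatorname{Skew}(\zeta'\Lambda)+P\zeta\Lambda\big).$$

The derivative $\partial\psi$ is $I+O(h)$. Therefore $\psi$ is injective on this set, and

$$\log\det\partial\psi=h\operatorname{div}\mathsf b+\operatorname{div}\mathsf n+O(h^2).$$

**Volume preservation.** The coordinate map $R$ is triangular. Its Jacobian has the form

$$\varrho(M)=\varrho_0(q)\prod_{(k,l)\ne(1,1)}m_{kl}^{-(p-1)},$$

where $\varrho_0$ is proportional to $1/f(q)$ times a power of $1-q^2$. The field $\mathsf b^0$ is constant in the coordinates $R$, so $\operatorname{div}(\varrho\mathsf b^0)=0$. The product formula gives $\operatorname{div}(\varrho\mathsf b^1)=0$. On the paths of Lemma A.2, (D1) gives $\varrho^{-1}\operatorname{div}(\varrho\mathsf b^2)=O(q^{p-1}N^{-1/2})$.

One step changes the logarithmic Jacobian of $R(M_0)\mapsto R(M_t)$ by

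$$\log\det\partial\psi_{t+1}(M_t)+\log\varrho(M_{t+1})-\log\varrho(M_t).$$

By Taylor expansion, this is a martingale increment of variance $O(h^2)$ plus

$$O\big(hq^{p-1}N^{-1/2}+\sqrt Nh^2q+h^2+N|\mathsf n|^2\big).$$

By (10) and (12), the sum up to $\sigma$ is $O_{\mathbb P}(\omega)$.

**The exit law.** Let $\mathbf 1$ be the all-ones matrix. Since $\omega\ll w$, there is an event of probability $1-o(1)$ on which injectivity and Lemma A.2 apply and, at $t=\sigma-1$:

- the Jacobian is $1+o(1)$;
- $R(M_t)+t\mathbf 1$ lies in an enlargement of $\mathcal B$ of volume $(1+o(1))|\mathcal B|$;
- $0<R_{11}(M_t)\le1+o(1)$.

The last property holds because the crossing step increases $q$ by $(1+o(1))hf(1/2)$.

Condition on the maps $\psi_t$ and change variables separately for each value of $\sigma$. On the event above, $(\sigma-1,R(M_{\sigma-1}))$ has density at most $(1+o(1))/|\mathcal B|$ with respect to counting measure times Lebesgue measure. It lies in a deterministic set of measure $(1+o(1))|\mathcal B|$ that contains

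$$\mathcal B'=\{(t,R):\ 0<R_{11}\le1,\ R+t\mathbf 1\in\mathcal B\}.$$

Since $|\mathcal B'|=|\mathcal B|$, its law is within $o(1)$ in total variation of the uniform law on $\mathcal B'$.

Finally, use the coordinates $(t,R_{11},(L_{kl}R_{kl}))$. They determine $(t,M)$ by the same formula under both priors. In these coordinates, the two sets $\mathcal B'$ differ only by shifts of size $O(1)=o(wS)$. The two exit laws are therefore $o(1)$ apart. Couple them maximally, and sample each path from its conditional law. □

**Role of Proposition A.3.** The runs now agree at the drop, including the row entries that affect its shape. It remains to bound how far they separate on either side of it.

## B The Drop and the Noise Floor

**Lemma B.1 (Stable recursions).** *Let $z_t$ be bounded, adapted and of fixed dimension. Up to a polynomially bounded stopping time $\theta$, suppose that*

$$z_{t+1}=(I-hA_t)z_t+n_{t+1}+he_{t+1}.$$

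*Assume that $A_t$ is adapted, $\|A_t\|\le K$, and $\langle z,A_tz\rangle\ge|z|^2/K$ once $ht\ge K$. Assume that $n_{t+1}$ is conditionally centered Gaussian with total variance at most $Kh\eta^2$. Assume also that $|e_{t+1}|\le\bar e$ w.o.p., where $1/\bar e$ is polynomially bounded. Then, w.o.p. for $t\le\theta$,*

$$|z_t|\le C\big(e^{-cht}|z_0|+\bar e+\eta\log N\big). \tag{13}$$

*If the variance is also at most $Kh\eta^2(|z_t|+e^{-ht/K}+h)$, then*

$$\mathbb E\big[|z_t|^2;\,t\le\theta\big]\le C\big(e^{-cht}(|z_0|^2+\eta^2)+\bar e^2+h\eta^2\big). \tag{14}$$

*The constants depend only on $K$ and the dimension.*

*Proof.* The norm of $I-hA_t$ is at most $1+Kh$ initially, and at most $1-h/(2K)$ once $ht\ge K$.

Put $o_0=0$ and $o_{t+1}=(1-h)o_t+n_{t+1}\mathbf 1_{t<\theta}$. Each $o_t$ is sub-Gaussian with variance $O(\eta^2)$, so $|o_t|\le\eta\log N$ w.o.p. The difference $z-o$ obeys the noiseless recursion with forcing $h(e_{t+1}+(I-A_t)o_t)$. Summing gives (13).

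For (14), square the recursion and apply Young's inequality to the forcing and to $h\eta^2|z_t|$. Once $ht\ge K$, the stopped second moment is multiplied by at most $1-ch$ and increased by at most $Ch(\bar e^2+\eta^4+\eta^2e^{-ht/K}+h\eta^2)$. Before then the multiplier is $1+Ch$. Sum again, using $\eta^2\le h$. □

Take $H=\lceil C_Hh^{-1}\log N\rceil$, with $C_H$ large enough that $e^{-chH}\le h^3$ in every application below. Let $\bar\rho_t=(\bar q_t,\bar a_t)$ be the solution of $\rho'=F(\rho)$ through $\rho_{\sigma-1}$, evaluated at time $h(t-\sigma+1)$. It is defined both before and after $\sigma$.

**Proposition B.2 (Tracking).** *Let $2H\le D=o(S)$. There is an event $\mathcal E$ of probability $1-o(1)$ on which all nonleaders are $O(N^{-1/2})$ up to time $\sigma+D$, and*

$$\limsup_N\ \mathbb E\Big[N\sum_{t\le\sigma+2H}(q_t^p-\bar q_t^{\,p})^2;\ \mathcal E\Big]\le C_*, \tag{15}$$

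$$\max_{2H\le n\le D}\mathbb E\big[(Lq_{\sigma+n}^p-L+\tfrac p4h\mu^2)^2;\ \mathcal E\big]=o(h^2). \tag{16}$$

*On $\mathcal E$, we also have $|\rho_t-\bar\rho_t|\le CN^{-1}\log N$ on $[\sigma,\sigma+D]$ and $|(a_t,b_t)|\le C\eta\log N$ on $[\sigma+H,\sigma+D]$.*

*Proof.* **Step 1. A conserved quantity.** Along $F$, the logarithmic derivatives of $|a|^2$ and $1-|\rho|^2$ are $-pLq^p$ and $-2pLq^p$. Thus

$$\mathcal I=|a|^2(1-|\rho|^2)^{-1/2}$$

is conserved. For small $\mathcal I$ and $q\le3/4$, the flow reduces to $q'=f_{\mathcal I}(q)$, where $f_{\mathcal I}/f$ is smooth in $(q,\mathcal I)$ and equals $1$ at $\mathcal I=0$. Define $\Theta_{\mathcal I}$ from $f_{\mathcal I}$ as before. Then

$$|\Theta_{\mathcal I}(q)-\Theta_{\mathcal I'}(q)|\le C|\mathcal I-\mathcal I'|\,q^{-d}. \tag{17}$$

Since $\mathcal I_{\sigma-1}=O(1/N)$, Lemma A.2 gives $\bar q_t=(1+o(1))q_t$ for $t<\sigma$.

**Step 2. Before the crossing.** For dyadic $\ell\in(q_0/2,1/4]$, let $\sigma_\ell$ be the first time at which $q\ge\ell$. On the event of Lemma A.2, $q\ge\ell/2$ throughout $[\sigma_\ell,\sigma)$, and this interval has at most $C_*\ell^{-d}/h$ steps. Stop the martingales below if either bound fails or a nonleader leaves its band.

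We have $|\nabla\mathcal I|=O(N^{-1/2})$. By (D3), an increment of $\mathcal I$ is $\nabla\mathcal I\cdot\mathsf n+O(h\mathfrak e)$. Hence, by (5), w.o.p. on this interval,

$$|\mathcal I_t-\mathcal I_{\sigma_\ell}|\le C\big(\mathfrak e\ell^{-d}+N^{-1/2}\eta\ell^{-d/2}\log N\big)=o(\eta\ell^{-p/2}). \tag{18}$$

Freeze $\mathcal I=\mathcal I_{\sigma_\ell}$, which is known at the stopping time $\sigma_\ell$. By (D3), (5) and (18),

$$\Theta_{\mathcal I}(q_{t+1})-\Theta_{\mathcal I}(q_t)=-h-\frac{\mathsf n_{11}}{f_{\mathcal I}(q_t)}+o(h\eta\ell^{-p/2})+O(\ell^{-p}\mathsf n_{11}^2).$$

By (10), the martingale has total variance at most $C_*\eta^2\ell^{-(3p-4)}$. The last two terms sum to $o(\eta\ell^{-(3p-4)/2})$ in $L^2$. By (17) and (18), replacing $\mathcal I$ by $\mathcal I_{\sigma-1}$ causes an error of the same smaller order.

Put $\Delta_t=\Theta_{\mathcal I_{\sigma-1}}(q_t)-\Theta_{\mathcal I_{\sigma-1}}(\bar q_t)$. It vanishes at $\sigma-1$, so Doob's inequality gives

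$$\mathbb E\big[\max_{\sigma_\ell\le t<\sigma}\Delta_t^2;\ \mathcal E\big]\le C_*\eta^2\ell^{-(3p-4)}.$$

On $[\sigma_\ell,\sigma_{2\ell})$ we have $|q_t^p-\bar q_t^{\,p}|\le C_*\ell^{2p-2}|\Delta_t|$. This interval therefore contributes at most

$$C_*N\cdot\ell^{-d}h^{-1}\cdot\ell^{4p-4}\cdot\eta^2\ell^{-(3p-4)}=C_*\ell^2$$

to (15). The sum over dyadic $\ell$ is bounded.

**Step 3. After the crossing.** Restart at $\sigma$, where $|\rho-\bar\rho|=O(h)$. Stop after $D$ steps, when $|\rho-\bar\rho|>N^{-1/2}$, or when a nonleader exceeds a sufficiently large multiple of $N^{-1/2}$.

The reference curve converges exponentially to $(1,0)$, where $\partial F=-pL\operatorname{diag}(2,\frac12,\dots,\frac12)$. Thus (D3) and (13) give

$$|\rho-\bar\rho|\le C\big(N^{-(p-1)/2}+\eta\log N\big). \tag{19}$$

By (D1) and (D2), the cross entries satisfy Lemma B.1 with $A_t=pLq_t^p\operatorname{diag}(\beta)+O(N^{-1/2})$ and $\bar e=Ch$. Hence

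$$|(a_t,b_t)|\le C\big(N^{-1/2}e^{-ch(t-\sigma)}+\eta\log N\big).$$

Each remaining entry has drift $O(N^{-(p-1)/2}+|(a,b)|^2)$. Including noise and retraction, it moves by $o_{\mathbb P}(N^{-1/2})$ in $D=o(S)$ steps. No early stop occurs, with probability tending to one.

Now apply (14) to the scalar $z=q-\bar q$. By (D3) and (19), we may take $\bar e=C(\mathfrak e+N^{-1/2}\eta\log N)$. By (10), the variance condition holds, and we may take $K=C_*$. Since $N\eta^2=h$ and $NH(\bar e^2+h\eta^2)\to0$ by (5), summing over $2H$ steps completes (15).

**Step 4. The floor.** After $\sigma+H$, we have $\rho=(1,0)+o(1)$, and (D2) gives $\mathsf b_{11}=f(q)+o(h)$. In (8), $\Pi_X(VJ)=o(1)$, so the first column of $\Xi$ has squared norm $ph^2\mu^2(1+o(1))$ w.o.p. Consequently,

$$\mathsf r_{11}=-\tfrac p2h^2\mu^2+o(h^2).$$

The number $q_\infty=1-h\mu^2/(4L)$ satisfies $f(q_\infty)=\frac p2h\mu^2+O(h^2)$. Apply (14) to $z=q-q_\infty$ with $\bar e=o(h)$. After another $H$ steps, its stopped second moment is $o(h^2)$. Since $Lq_\infty^p=L-\frac p4h\mu^2+O(h^2)$, this proves (16). We take $\mathcal E$ to be the intersection of the events used above. □

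## C From Matched Paths to Identification Bounds

For a coupling of the overlap paths under $\pi^+$ and $\pi^-$, put

$$\mathcal D^2=\frac N{|\lambda|^2}\sum_{t<\sigma^++D}\big(\Phi(M_t^+)-\Phi(M_t^-)\big)^2.$$

**Lemma C.1.** *Let $\mathcal G\subseteq\{\sigma^+=\sigma^-<\infty\}$ be an event determined by the two paths. Under $(\pi^++\pi^-)/2$, every loss monitor with delay $D$ has error at least $\mathbb E[\Psi(\mathcal D/2);\mathcal G]$.*

*Proof.* Condition on both paths, which fixes the common deadline. By (6), the observations up to that deadline are Gaussian vectors with equal covariance, whose means are at standardized distance $\mathcal D$. The monitor must report $j$ in one case and $i$ in the other. By the Neyman–Pearson lemma, its average error is at least $\Psi(\mathcal D/2)$. □

**Proof of Proposition 3.3.** The noise in (6) is uniformly $o(1)$ w.o.p. Lemma A.2 therefore gives the bounds on $\widehat\sigma$.

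At $t=\widehat\sigma+1$ the sample is fresh. Only the leader is macroscopic, and $Z_t$ is bounded away from zero with high probability. The $j$th diagonal block of $\mathscr K_t$ is the sum of three terms (Anonymous, 2027, Eq. (16) and Proposition C.4):

- the scalar matrix $p\lambda_jU_{j,t}I$;
- a GOE matrix whose limiting spectral variance is $p(p-1)\lambda_j^2$;
- a bounded matrix of rank at most $r$.

The $(j,l)$ off-diagonal block is $-N^{-1/2}\operatorname{Sym}(X^\top\nabla\mathcal L)_{jl}\,I=O_{\mathbb P}(N^{-1/2})$. The scalar shift is $pZ_t+o_{\mathbb P}(1)$ for $j=j_*$ and $o_{\mathbb P}(1)$ otherwise. Odd semicircle moments vanish, so

$$N^{-1}\operatorname{tr}\mathscr K_t^3=(pZ_t)^3+3(pZ_t)\,p(p-1)\lambda_{j_*}^2+o_{\mathbb P}(1).\qquad\square$$

**Proof of Theorem 3.1.** Here $N\epsilon\to\infty$, so $H\ll D\ll S$ and $N^{-p/2}=h/(N\epsilon)=o(h)$.

*Lower bound.* Choose $i,j$ attaining the minimum in $\kappa$, and take $w=w_0$. Let $\mathcal G$ be the matching event of Proposition A.3, intersected with $\mathcal E^+\cap\mathcal E^-$. It has probability $1-o(1)$, and on it both runs have the same reference curve $\bar q$.

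The nonleaders change $\mathcal D$ by at most $C(SN^{1-p})^{1/2}=C(N\epsilon)^{-1/2}\to0$. For the leaders, use (15) up to $\sigma+2H$ and (16) afterwards. Since $Nh^2D\to s$,

$$\limsup_N\mathbb E[\mathcal D^2;\mathcal G]\le\frac{4L^2C_*}{|\lambda|^2}+\kappa^2s.$$

We have $|\lambda|^2\ge r\lambda_r^2$, and $v\mapsto\Psi(\sqrt v/2)$ is decreasing and convex. Lemma C.1 and Jensen's inequality give the lower bound.

For fixed $w$, both priors give $\sqrt NM_0$ a bounded density on a bounded set. Under Haar measure, its density converges locally uniformly to the Gaussian density. Both priors are therefore bounded by a constant multiple of the conditioned Haar law, which proves the last assertion.

*Upper bound.* With high probability, the window of Algorithm 1 lies in $(\sigma+2H,\sigma+D]$. By (16), the average of $\Phi$ over it is $z_{i_*j_*}+o_{\mathbb P}(h)$. Given the trajectory, $\widehat\sigma$ is a stopping time of $(\xi_t)$. The averaged noise is therefore Gaussian, with standard deviation $(1+o(1))|\lambda|h/\sqrt s$.

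By genericity, the only other level within $o(1)$ of $z_{i_*j_*}$ is $z_{j_*i_*}$, when $i_*\ne j_*$. Its distance is at least $\kappa|\lambda|h$. The error is thus at most $\Psi(\kappa\sqrt s/2)+o(1)$.

The equivalence follows because $\mathcal R_N(D)$ is nonincreasing in $D$. □

## D Matching the Second Recovery

From now on, $r=2$ and $N\epsilon=O(1)$, so $Nh=O(N^{-1/2})$. Write

$$M=\begin{pmatrix}q&a\\b&u\end{pmatrix}.$$

Under both priors, $L_{11}=L_{22}=L=\lambda_1\lambda_2$. The two cross weights are $\lambda_1^2$ and $\lambda_2^2$, in opposite orders.

In the next two lemmas, time restarts at zero from any state with

$$1-q\le\eta,\qquad |a|+|b|\le C\eta\log N,\qquad u\asymp N^{-1/2}. \tag{20}$$

Let $\sigma_2$ be the first time at which $u\ge1/2$.

**Lemma D.1 (Second-stage tracking).** *W.o.p., $\sigma_2\le CS$ and $M_t=I+o(1)$ for $\sigma_2+H\le t\le N^B$. For every fixed $C'$,*

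$$N\sum_{t\le C'S}\big(\Phi(M_t)-L-LQ(h(t-\sigma_2))^p\big)^2=O_{\mathbb P}(1).$$

*Proof.* Stop if $u<u_0/2$ or $1-q+|a|+|b|>N^{-1/2}$. By (11), the cross drift is $-A_t(a,b)^\top$, where

$$A_t=pL\begin{pmatrix}\frac12+u^p&\frac12u^{p-1}\\[2pt] \frac12u&1+\frac12u^p\end{pmatrix}+o(1).$$

This linearization also appears in Anonymous (2027, Lemma B.6). For $u\in[0,1]$, the quadratic form of the matrix in parentheses is at least $a^2/2+b^2-|ab|\ge(a^2+b^2)/6$. By (13), $|a|+|b|\le C\eta\log N$ w.o.p. Fact (D2), applied to each diagonal entry, then gives

$$q_{t+1}-q_t=hf(q_t)+\mathsf n_{11}+O(h^2),\qquad u_{t+1}-u_t=hf(u_t)+\mathsf n_{22}+O(h^2u_t). \tag{21}$$

Another application of (13) gives $1-q\le C\eta\log N$.

Over $O(S)$ steps, the accumulated noise in $u$ is at most $\sqrt{\epsilon/N}\log N=o(N^{-1/2})$ w.o.p. The argument for the leader in Lemma A.2 therefore gives, w.o.p., $\sigma_2\le CS$ and $u_t=(1+o(1))Q(h(t-\sigma_2))$ up to $\sigma_2$. Afterwards, (13) applies to $u_t-Q(h(t-\sigma_2))$. These bounds exclude the stop and prove the first claim.

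Before $\sigma_2$, Step 2 of Proposition B.2 applies to (21) with $\mathcal I\equiv0$, and contributes $O_{\mathbb P}(1)$ to the sum. Apply (14) with $\bar e=Ch$ to $u-Q$ after $\sigma_2$, and to $1-q$ from time zero. Each contributes $O_{\mathbb P}(1+Nh^2S)=O_{\mathbb P}(1+N\epsilon)$. The cross entries contribute $O(NS(\eta\log N)^{2p})=o(1)$. □

The next proof chains Gaussian small-ball estimates, in the manner of heat-kernel lower bounds (Fabes & Stroock, 1986).

**Lemma D.2 (A local lower bound).** *Uniformly over $T$ with $|T-\Theta(u_0)/h|\le\sqrt\epsilon\,S$,*

$$\mathbb P\big(|\sigma_2-T|\le C\eta/h\big)\ge c\,\frac{\eta/h}{\sqrt\epsilon\,S}.$$

*Proof.* Define the predicted crossing time $\mathsf T_t=t+\Theta(u_t)/h$. By (10) and (21), w.o.p. for $t<\sigma_2$,

$$\mathsf T_{t+1}-\mathsf T_t=g(u_t)(1+O(N^{-1}))\,\chi_{t+1}+O(hu_t^{-d}\log^2N). \tag{22}$$

Here $\chi_{t+1}$ is a standard Gaussian independent of the past, and its coefficient is predictable. The function $g(u)$ is a fixed multiple of $N^{-1/2}\sqrt{1-u^2}/f(u)$.

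Choose integer times $0=t_0<\dots<t_{k_*}$, with $k_*$ bounded, such that $n_k=T-t_k$ satisfies

$$N^{-1/20}\le n_{k+1}/n_k\le\tfrac12,\qquad 1\le hn_{k_*}\le2.$$

Put $s_k=(\eta/h)(hn_k)^{(3p-4)/(2d)}$. Then $s_0\asymp\sqrt\epsilon S$ and $s_{k_*}\asymp\eta/h$. Using $1\le hn_k\le CN^{d/2}$, we get

$$\frac{s_{k+1}}{s_k}\ge N^{-1/8},\qquad \frac{s_k}{n_k}\le CN^{-1/2},\qquad \frac{(hn_k)^2}{s_k}\le C\big(\sqrt{Nh}+\sqrt\epsilon\big)\le CN^{-1/4}. \tag{23}$$

Let $\mathcal A_k=\{t_k<\sigma_2,\ |\mathsf T_{t_k}-T|\le C_0s_k\}$, where $C_0\ge1$ is chosen so that $\mathcal A_0$ holds.

On $\mathcal A_k$, run until $t_{k+1}$ or until $|\mathsf T_t-T|>2s_k\log N$. Before this stop, (23) gives $\Theta(u_t)=h(T-t)(1+O(N^{-1/3}))$. In particular, $t<\sigma_2$ and $u_t=Q(h(t-T))(1+O(N^{-1/3}))$. The last terms of (22) sum to $O((hn_k)^2\log^2N)$. Thus, w.o.p.,

$$\mathsf T_t-\mathsf T_{t_k}=\sum_{t_k\le v<t}g\big(Q(h(v-T))\big)\chi_{v+1}+O(s_kN^{-1/5}).$$

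The full sum up to $t_{k+1}$ is a centered Gaussian, independent of the past at $t_k$, with variance of order $s_k^2$. Its partial sums are at most $s_k\log N$ w.o.p., so there is no early stop. The error term is $o(s_{k+1})$ by (23). The Gaussian density bound now gives

$$\mathbb P(\mathcal A_{k+1})\ge c\,\frac{s_{k+1}}{s_k}\,\mathbb P(\mathcal A_k),$$

up to a superpolynomially small term. Since $k_*$ is bounded, $\mathbb P(\mathcal A_{k_*})\ge cs_{k_*}/s_0$.

On $\mathcal A_{k_*}$, w.o.p. $u$ stays bounded below and reaches $1/2$ within $O(1/h)$ further steps. In (22), the remaining stopped martingale has variance $O(s_{k_*}^2)$, and the remaining drift is $O(\log^2N)=o(s_{k_*})$. By Doob's inequality, this martingale stays within $Cs_{k_*}$ with conditional probability at least $1/2$. Finally, $|\mathsf T_{\sigma_2}-\sigma_2|\le2$ w.o.p. □

**Proof of Theorem 3.2.** Take all $K_{kl}=1$ and $w=N^{-1/3}$. This is allowed because $\omega=O(N^{-1/2})$. Couple the runs by Proposition A.3 up to the stopping time $t_*=\sigma+2H$, and apply Proposition B.2 with horizon $2H$. We bound $\mathcal D^2$ for the delay $D=N^B$.

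**Step 1. The loss before $t_*$.** The leaders contribute $O_{\mathbb P}(1)$ by (15). For $t<\sigma$, Lemma A.2 shows that each nonleader satisfies

$$\sqrt N\,m_{kl,t}=\big[pd\,(1+L_{kl}(1-t/S))\big]^{-1/d}+O_{\mathbb P}(w)+O(q_t^2).$$

The two runs have the same multiset of nonleading weights, so the main terms cancel in $\Phi(M^+)-\Phi(M^-)$. On $[\sigma,t_*]$, use only the bound $O(N^{-1/2})$. By (12), the nonleaders contribute

$$(N\epsilon)^{-1}O_{\mathbb P}\big(w^2+N^{-1/2}+H/S\big).$$

This is $o_{\mathbb P}(1)$, because $N\epsilon\ge N^{-1/2+\alpha}$.

**Step 2. The surviving overlap.** On $[\sigma,t_*]$, both runs have $\rho=\bar\rho+O(N^{-1}\log N)$ with the same $\bar\rho$. Define a common sequence by $\bar b_{\sigma-1}=b_{\sigma-1}$ and $\bar b_{t+1}=(1-hpL\bar q_t^{\,p})\bar b_t$. Since $\mathsf b_{21}=-pLq^pb+O(1/N)$, (13) gives $b=\bar b+O(N^{-1}\log N)$. By (11),

$$\mathsf b_{22}=pL\big(u^{p-1}-\tfrac12q^{p-1}ab\big)+O(N^{-3/2}).$$

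Summing once gives $u_t-u_{\sigma-1}=O(N^{-1}\log^2N)$. Summing again gives

$$u_{t_*}=u_{\sigma-1}+hpL\sum_{\sigma-1\le t<t_*}\big(u_{\sigma-1}^{p-1}-\tfrac12\bar q_t^{\,p-1}\bar a_t\bar b_t\big)+O\big((N^{-3/2}+\eta)\log^3N\big)$$

with high probability. The main terms agree between the runs. The error is $o(\sqrt{\epsilon/N})$, since $\sqrt{\epsilon/N}=N^{d/4}\eta\ge N^{-5/4}$. The two values of $\Theta(u_{t_*})/h$ therefore differ by $o(\sqrt\epsilon S)$. By Proposition B.2, both states also satisfy (20) with high probability.

**Step 3. The second drop.** Condition on both pasts. Lemma D.2 supplies order $\sqrt\epsilon S/(\eta/h)$ disjoint intervals of length $O(\eta/h)$. In either run, each interval contains $\sigma_2$ with probability at least $c(\eta/h)/(\sqrt\epsilon S)$. We can therefore couple the continuations, each up to its own crossing, so that

$$|\sigma_2^+-\sigma_2^-|\le C\eta/h$$

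with probability at least some $c_1>0$.

The derivative of $Q^p$ decays like $|y|^{-(2p-2)/d}$ as $y\to-\infty$ and exponentially as $y\to+\infty$. This time shift thus contributes $O(N\eta^2/h)=O(1)$ to $\mathcal D^2$. By Lemma D.1, the whole contribution of $[t_*,t_*+C'S]$ is $O_{\mathbb P}(1)$ on the coupling event.

**Step 4. The remaining horizon.** Realize both runs with the same $V$. After its second crossing, drive each run by one common fresh sequence $(Y^t)$. This preserves both marginal laws, and is the synchronous coupling used by Dieuleveut et al. (2020). From $H$ steps after the later crossing, both runs stay within $o(1)$ of the same frame $X_*=(v_2,v_1)$, in the original labels.

The mean field $\mathcal V(X)=p\,\Pi_X(VJ)$ has bounded second derivatives, and

$$\partial\mathcal V(X_*)[A]=-pL\big(A+X_*\operatorname{Sym}(X_*^\top A)\big).$$

Hence $\langle A,\partial\mathcal V(X_*)[A]\rangle\le-pL\|A\|_F^2$.

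The SGD map is $X+h\mathcal V(X)$, plus $h$ times a centered random field, plus $h^2$ times a remainder. The Lipschitz constants of the last two fields are polynomially bounded in $1+N^{-1/2}\|W^t\|_{\rm inj}$. This quantity has bounded moments by the usual net argument. Near $X_*$, it follows that

$$\mathbb E\big[\|X_{t+1}^+-X_{t+1}^-\|_F^2\ \big|\ \text{past}\big]\le(1-pLh)\,\|X_t^+-X_t^-\|_F^2.$$

Choose $C'$ so that, w.o.p., this contraction has run for at least $H$ steps by time $t_*+C'S$. Since $\Phi$ is Lipschitz, the rest of the polynomial horizon contributes $O_{\mathbb P}(Nh^{-1}e^{-pLhH})=o_{\mathbb P}(1)$.

Combining the four steps gives a constant $C_1$, independent of $B$, such that

$$\mathbb P(\sigma^+=\sigma^-,\ \mathcal D\le C_1)\ge c_1/2$$

for large $N$. Lemma C.1 yields $\mathcal R_N(N^B)\ge\frac{c_1}2\Psi(C_1/2)$. □
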